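# The Time to the First Atom in $\ell^4$-based Dictionary Learning: Noise, Outliers, and Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The matching, stretching, and projection (MSP) algorithm learns an orthogonal dictionary by $\ell^4$-norm maximization. Zhai et al. (2020b) related it to FastICA, studied its objective under imperfect measurements, and asked for global convergence guarantees. We prove a limit on any such guarantee. Consider Bernoulli-Gaussian data in dimension $n$, with $p\ge n^3$ samples and fixed levels of Gaussian noise and outliers. From a uniformly random orthogonal start, MSP first reaches any fixed overlap $\rho\in(0,1)$ with an atom after
$$\frac{n}{h\,(4\ln n-\ln\ln n)}+O_{\mathbb P}\Big(\frac{n}{\ln^2n}\Big)$$
iterations, where $h$ is an explicit function of the model parameters. For incoherent dictionaries, the formula also holds under sparse corruptions below an explicit threshold. Above that threshold, MSP finds a corruption direction before it finds any atom. Our matching upper bound concerns the first atom, not the whole dictionary.

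## 1 Introduction

Sparse dictionary learning explains high-dimensional data $Y\in\mathbb R^{n\times p}$ by a factorization $Y=D_oX_o$ with $X_o$ sparse. The columns of $D_o$ are called atoms. For orthogonal $D_o$, Zhai et al. (2020a) proposed maximizing $\|W^*Y\|_4^4$ over $W\in\mathsf O(n)$ by the iteration
$$\text{MSP:}\qquad W_{t+1}=\mathcal P\big[Y(Y^*W_t)^{\circ3}\big].\tag{1}$$
Here $\mathcal P$ is the orthogonal polar factor and $\circ$ denotes entrywise operations.

Zhai et al. (2020b) placed MSP in one family with power iteration and FastICA, and showed that its objective tolerates noise, outliers, and moderate corruptions. In their experiments each nuisance increases the number of iterations. They left global convergence open. We ask how fast that convergence could be, and what each nuisance costs.

**Related Works.** Boumal (2024) and Jin (2026) proved that the clean population objective has no spurious local maxima on $\mathsf O(n)$. This does not determine the running time from a random start. The guarantees of Bai et al. (2018) and Gilboa et al. (2019) treat one atom at a time. For ICA, Auddy & Yuan (2023) study sample complexity, Ricci et al. (2025) analyze the first FastICA step for one planted direction, and Genc et al. (2026) study online learning of several components.

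Slow escape governed by $\dot x\propto x^3$ is familiar from Ben Arous et al. (2021). Competition among the largest initial overlaps appears in Ben Arous et al. (2024), for a fixed number of tensor spikes, and in Ren et al. (2025), for wide networks without an orthogonality constraint. We borrow that picture. The new difficulty is that (1) couples all $n^2$ overlaps through the projection, and reuses the same data for nearly $n$ steps. Our proof uses sign symmetry, which Chen et al. (2019) exploited in a different way for phase retrieval.

**Our Contributions.** Our results assume fixed model parameters, $p\ge n^3$, and a uniformly random start. When the corruptions have nonzero kurtosis, we also assume an incoherent dictionary and exclude one boundary value.

First, we prove that MSP remains nearly orthogonal to every atom for order $n/\ln n$ iterations, even with infinitely many samples.

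Second, we show that this bound is sharp for the first direction found, locating its arrival time within a window of order $n/\ln^2n$. This gives the exact leading-order slowdown caused by each nuisance. It also gives the exact corruption level at which the first direction found stops being an atom.

## 2 MSP versus FastICA

### 2.1 The Isotropic Term

Take clean population data of sparsity $\theta$, and let $D_o=I$. After whitening, FastICA (Hyvärinen & Oja, 1997) is the map $w\mapsto w^{\circ3}/\|w^{\circ3}\|_2$. It cubes every ratio of coordinates. At a random start, the two largest magnitudes have ratio at least $1+1/\ln^2n$ with high probability, so $O(\ln\ln n)$ iterations find an atom.

MSP keeps the isotropic part of the fourth moment, which FastICA subtracts. It becomes
$$W\mapsto\mathcal P[W+hW^{\circ3}],\qquad h=(1-\theta)/\theta .$$
The isotropic part is constant on $\mathsf O(n)$, so it does not change the maximizers. Its gradient, however, dominates the update at a random start.

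### 2.2 A Heuristic for the Escape Time

To first order, an MSP step adds $\frac h2\big(W^{\circ3}-W(W^{\circ3})^*W\big)$. If the second term is ignored, an entry follows $x\mapsto x+\frac h2x^3$ and becomes large after $1/(hx_0^2)$ steps. The largest initial entry has $nx_0^2\approx4\ln n-\ln\ln n$, which suggests the formula in the abstract.

Bounding the ignored term by its operator norm loses a factor of almost $\sqrt n$. Appendix A establishes the required cancellation along the whole trajectory.

## 3 Iteration Complexity of $\ell^4$-Norm Maximization

### 3.1 A Model for Imperfect Measurements

We allow the three nuisances of Zhai et al. (2020b) simultaneously:
$$Y=[\,D_oX_o+\eta G+\sigma B\circ S_o,\ \ G'\,].$$
All random entries are independent. Those of $X_o\in\mathbb R^{n\times p}$ are products of a $\mathrm{Ber}(\theta)$ variable and a standard Gaussian, with $0<\theta<1$. The noise $G$ and the outliers $G'\in\mathbb R^{n\times\tau p}$ are standard Gaussian. The matrix $B$ is $\mathrm{Ber}(\beta)$, and $S_o$ is Rademacher. Any of $\eta,\tau,\sigma$ may vanish. Define
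$$h=\frac{\theta(1-\theta)}{(\theta+\eta^2+\sigma^2\beta)^2+\tau},\qquad \lambda=\frac{\sigma^4\beta(1-3\beta)}{3\theta(1-\theta)},$$
$$T=\frac{n}{h\max(1,\lambda)\,(4\ln n-\ln\ln n)}.\tag{2}$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Call $D_o$ *incoherent* if $\|D_o\|_\infty\le\ln n/\sqrt n$ and all its rows and columns have $\|\cdot\|_4^4=O(1/n)$, uniformly. Normalized Hadamard and discrete cosine matrices qualify. Haar matrices qualify with probability tending to one.

The theorems below use the following **standing assumptions**:

1. The parameters $\theta,\eta,\tau,\sigma,\beta$ are fixed, $\lambda\ne1$, and $n\to\infty$.
2. Either $p\ge n^3$, or (1) uses the population gradient.
3. $W_0$ is Haar distributed on $\mathsf O(n)$, independently of the data.
4. $D_o\in\mathsf O(n)$ is arbitrary if $\lambda=0$, and incoherent otherwise.

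### 3.2 Statistical and Dynamical Analysis

**Proposition 3.1 (Normal Form of MSP)** *Fix the model parameters and let $p\ge n^3$. With probability at least $1-e^{-n}$, the update (1) equals*
$$W\mapsto\mathcal P\Big[W+h\big(D_o(D_o^*W)^{\circ3}+\lambda W^{\circ3}+R(W)\big)\Big]\tag{3}$$
*on all of $\mathsf O(n)$. Here $R$ applies to each column an odd map that is $(C/n)$-Lipschitz on the unit ball, and $C$ depends only on the parameters. For the population gradient, $R=0$.*

**Proof** See Appendix A.1. ∎

**Theorem 3.2 (Iteration Lower Bound)** *Under the standing assumptions, fix $\varepsilon\in(0,1)$. With probability tending to one, every $t\le(1-\varepsilon)T$ satisfies*
$$\frac1n\|W_t^*D_o\|_4^4\le\|W_t^*D_o\|_\infty^2\le\frac{5\ln n}{\varepsilon n}.$$

**Proof** See Appendices A.2 and A.3. ∎

**Theorem 3.3 (Time to the First Atom)** *Under the standing assumptions, let $\lambda<1$ and fix $\rho\in(0,1)$. Then*
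$$\min\{t:\|W_t^*D_o\|_\infty\ge\rho\}=T+O_{\mathbb P}(n/\ln^2n).$$

**Proof** See Appendix A.4. ∎

**Theorem 3.4 (Strong Corruptions Are Found First)** *Under the standing assumptions, let $\lambda>1$ and fix $\rho\in(0,1)$. Then*
$$\min\{t:\|W_t\|_\infty\ge\rho\}=T+O_{\mathbb P}(n/\ln^2n).$$
*The maximum of $\|W_t^*D_o\|_\infty$ up to and including this time is $O_{\mathbb P}(\ln n/\sqrt n)$.*

**Proof** See Appendix A.4. ∎

Noise and outliers leave the population maximizers unchanged, but they slow the algorithm. For $\lambda<1$, the three nuisances multiply the time to the first atom by
$$\frac{(\theta+\eta^2+\sigma^2\beta)^2+\tau}{\theta^2}+o_{\mathbb P}(1).$$
Below the threshold, corruptions therefore enter only through their variance, even when $\lambda$ is large and negative.

Figure 2 of Zhai et al. (2020b) uses $\theta=0.3$. Its strongest settings are $\eta^2=0.4$, $\tau=0.4$, and $(\sigma,\beta)=(1,0.4)$, and each gives the factor $49/9$. For these settings (2) is about $8$ at their dimension $n=50$, and about $670$ at $n=10^4$. These are values of an asymptotic formula, not finite-dimensional guarantees.

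The proofs use only (3), with a fixed $h>0$. Using a constant step size, or subtracting a fixed fraction less than one of the isotropic term, changes $h$ and leaves the order $n/\ln n$ intact.

## 4 Conclusion and Discussions

Under our assumptions, no global guarantee for randomly initialized MSP can promise recovery within $(1-\varepsilon)T$ iterations. Its resemblance to FastICA thus does not extend to running time.

We have not bounded the time to recover the whole dictionary from above. Nor have we shown that the first direction found is retained afterwards. Sample sizes below $n^3$ and the boundary case $\lambda=1$ are also not covered.

## A Proofs of Section 3

### A.1 Proof of Proposition 3.1

Fourth cumulants add over independent variables, so
$$\tfrac1p\mathbb E\|w^*Y\|_4^4=3\theta(1-\theta)\big(\|D_o^*w\|_4^4+\lambda\|w\|_4^4+h^{-1}\|w\|_2^4\big).$$
Let $\mathcal E=\frac1p\sum_j(y_j^{\otimes4}-\mathbb Ey_j^{\otimes4})$, summing over the columns of $Y$. For unit $w$, the variables $w^*y_j$ are uniformly sub-Gaussian. Lemma B.3 with $q=5n$ gives
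$$|\mathcal E(w,w,w,w)|\le C\big(\sqrt{n/p}+n^2/p\big)\le2C/n$$
outside probability $2e^{-5n}$.

The injective norm of a symmetric tensor is attained on the diagonal. It is therefore at most twice the maximum over a $1/8$-net of the sphere, which can be taken to have at most $17^n$ points. So the injective norm of $\mathcal E$ is $O(1/n)$ with the stated probability.

Differentiate, and use that $\mathcal P$ ignores positive scalars. This gives (3) with $R(w)=\mathcal E(w,w,w,\cdot)/(3\theta(1-\theta))$. Rounding $\tau p$ adds a term $O(1/p)\,w$, which $R$ absorbs. ∎

### A.2 A Clipped Iteration

**Coordinates.** Fix data satisfying Proposition 3.1, so that only $W_0$ is random. If $\lambda<1$, replace $W$ by $D_o^*W$ and put $U=D_o$. If $\lambda>1$, keep $W$, put $U=D_o^*$, and replace $(h,\lambda,R)$ by $(h\lambda,1/\lambda,R/\lambda)$. In both cases we now have $\lambda<1$, and MSP reads
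$$W\mapsto\mathcal P\big[W+h(\Phi^*\Lambda Z^{\circ3}+R(W))\big],\qquad Z=\Phi W,\quad \Phi=\begin{bmatrix}I\\U\end{bmatrix},\quad\Lambda=\mathrm{diag}(I,\lambda I).$$
When $\lambda=0$, omit the lower block. We identify the entries of $W$ with those of the upper block of $Z$. Set
$$L=\ln n,\quad\zeta^2=\frac{4L-\ln L}{n},\quad g=\frac n{L^2},\quad\gamma=g^{-1/2},\quad s_t=\zeta^{-2}-ht,\quad\bar s_t=\max(s_t,g).$$
Thus $s_t=h(T-t)$.

**Constants.** Fix a tolerance for the failure probability. We choose constants $K_0,C_1,C_2,C_3,m,K>1$ in that order, and put $C_4=11(K_0+C_3)$. In this subsection, $C$ depends only on the model parameters and the incoherence constant. The dimension is large in terms of all constants.

Call $t$ *early* if $s_t\ge C_4g$, and *late* if $|s_t|<C_4g$. Let $t_{\max}$ be the last late time.

**Initialization.** Let $\mathcal I$ be the following event:

- (I1) $\big|\|W_0\|_\infty^{-2}-s_0\big|\le K_0g$, and likewise for $UW_0$.
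- (I2) Every row and column of $Z_0$ has $\|\cdot\|_8^8\le Cn^{-3}$.
- (I3) The set $S=\{(i,j):nW_0(i,j)^2\ge3.8L\}$ has at most $n^{0.1}$ elements, no two in the same row or column.

By Lemma B.4, a large $K_0$ makes the limiting failure probability of $\mathcal I$ arbitrarily small.

**Clipping.** Put $b=K\gamma$ and $\psi(x)=\mathrm{sign}(x)\min(|x|,b)^3$. In the rest of this subsection, $W_t$ denotes the clipped iteration
$$W_{t+1}=\mathcal P[W_t+hE_t],\qquad E_t=\Phi^*\Lambda\psi(Z_t)+R(W_t).$$
It agrees with MSP up to and including the first time that $\|Z_t\|_\infty>b$. Define the interaction term and its target bound by
$$N_t=\Phi(E_t-W_tE_t^*W_t)-\Lambda\psi(Z_t),\qquad \nu_t=C_2\,\omega_t\Big(\frac{s_0}{\bar s_t}\Big)^{7/4}\frac\zeta n,$$
where $\omega_t=1$ at early times and $\omega_t=\ln L$ at late times. Comparison with integrals gives
$$\sum_{t\le t_{\max}}\nu_t=O(\zeta L^{-1/4}\ln L)\le\zeta L^{-1/5},\qquad\sum_{t\le t_{\max}}\nu_t\bar s_t^{3/2}\le CC_2\,g.\tag{4}$$
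Also $\nu_t\bar s_t^{3/2}=o(1)$ uniformly in $t$.

**Claim A.1 (The Interaction Is Small)** *For suitable $C_1,C_2$, outside a subset of $\mathcal I$ of probability $o(1)$, the following holds on $\mathcal I$ for every $t\le t_{\max}$:*
$$\|\psi(Z_t)\|+\|R(W_t)\|\le C_1/n,\qquad\|N_t\|_\infty\le\nu_t.\tag{5}$$

**Proof** Let $\mathcal G_t\subset\mathcal I$ be the set of initial matrices for which (5) holds at all times before $t$. The iteration commutes with changing column signs, so $\mathcal G_t$ is invariant under these changes. We show that $\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})=O(n^{-2})$. Summing over $t\le t_{\max}=O(n/L)$ then proves the claim.

**Step 1: Individual entries on $\mathcal G_t$.** For $r<t$, Lemma B.1 gives
$$Z_{r+1}=Z_r+\tfrac h2\big(\Lambda\psi(Z_r)+\hat N_r\big),\qquad\|\hat N_r-N_r\|=O(n^{-2}).$$
Hence $\|\hat N_r\|_\infty\le2\nu_r$ and $\|\hat N_r\|\le CC_1/n$.

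Define $H=\frac h2\sum_{r<t}|\hat N_r|$ entrywise. Its entries are at most $h\zeta L^{-1/5}$, and its rows and columns have Euclidean norm $O(1/L)$. They therefore have
$$\|\cdot\|_8^8=O(\zeta^6L^{-6/5}L^{-2})=o(n^{-3}).$$

Consider an entry $x_r=Z_r(a,j)$. Put $\xi=|x_0|+H(a,j)$ and $\kappa=\max(\Lambda_{aa},0)$. A negative weight only shrinks $|x_r|$, so $|x_r|\le\xi+\frac{h\kappa}2\sum_{q<r}|x_q|^3$. Comparison with $\dot x=\frac{h\kappa}{2}x^3$ gives
$$|x_r|\le\xi\,(1-\kappa hr\xi^2)^{-1/2}\qquad(r\le t)\tag{6}$$
whenever the bracket is positive.

For entries outside $S$, including the lower block, $\kappa hr\xi^2\le\max(0.95,\lambda)+o(1)$. These entries thus satisfy
$$|x_r|\le C\xi,\qquad |x_r|\le C\zeta.\tag{7}$$

To follow the largest entries, fix any real $Q$ and define
$$v_0=(s_0+Qg)^{-1/2},\qquad v_{r+1}=v_r+\tfrac h2(\psi(v_r)\pm2\nu_r).$$
These maps are increasing. So the plus sequence bounds above the magnitude of every upper entry starting below $v_0$. The minus sequence bounds below that of every upper entry starting above $v_0$. While $v_r\le b$,
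$$v_{r+1}^{-2}=v_r^{-2}-h+O(\nu_rv_r^{-3}+v_r^2).$$
By induction, for $r\le t_{\max}$, up to and including the first time that $v_r>b$,
$$|v_r^{-2}-s_r-Qg|\le C_3g.\tag{8}$$
Indeed, the induction hypothesis gives $v_r^{-3}\le2\bar s_r^{3/2}+O(g^{3/2})$. By (4), and since $\sum v_r^2=O(L)$, the errors total at most $CC_2g+o(g)$. We can therefore take $C_3$ to be a multiple of $C_2$, independent of $Q$, $C_4$ and $K$.

Taking $Q=-K_0$ bounds the upper block at early times. During the $O(g)$ late steps, an entry moves by $O(b^3)$ per step. Consequently, for $r\le t$,
$$\|W_r\|_\infty^2\le1.1/s_r\ \ \text{if $r$ is early},\qquad\|Z_r\|_\infty\le L^2/\sqrt n\ \ \text{always}.\tag{9}$$
Now (I2), (I3), (7), (9) and the bound on $H$ show that
$$\text{every row and column of $Z_r$ has }\|\cdot\|_8^8\le Cn^{-3}.\tag{10}$$

**Step 2: Two trajectories.** Take $W_0,W_0'\in\mathcal G_t$, with sets $S,S'$. Put $J=S\cup S'$ and $\Delta_r=W_r-W_r'$. By (7) and Lemma B.1, for $r<t$,
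$$\|\Delta_{r+1}\|_F\le(1+C\zeta^2)\,\|\Delta_r+h\,c_r\circ\Delta_r\|_F.\tag{11}$$
Here $c_r\ge0$ is supported on $J$, where it contains the divided differences of $\psi$.

We have $\|c_r\circ\Delta_r\|_F\le2|J|^{1/2}b^3$ and $t\zeta^2\le C$. This gives a first estimate:
$$\|\Delta_t\|_F\le C\|\Delta_0\|_F+n^{-0.4}.\tag{12}$$

To remove the additive term, we show that about half of the squared norm of $\Delta=\Delta_r$ must lie outside $J$. Write $W=W_r$, and let $\Pi X=\frac12(X-WX^*W)$ be the orthogonal projection onto the tangent space. If $X$ is supported on $J$, then
$$|\langle X,WX^*W\rangle|\le|J|\,\|W\|_\infty^2\|X\|_F^2=o(1)\|X\|_F^2.$$
Thus $\|\Pi X\|_F^2\le(\frac12+o(1))\|X\|_F^2$.

Orthogonality of $W$ and $W-\Delta$ gives $\Delta-\Pi\Delta=\frac12\Delta\Delta^*W$. Pairing $\Delta$ with its restriction $\Delta_J$, we obtain
$$\|\Delta_J\|_F\le(2^{-1/2}+o(1))\|\Delta\|_F+\tfrac12\|\Delta\|_F^2.$$
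Also $\|\Delta_J\|_F\le n^{-0.4}$ by (9). Use the former bound when $\|\Delta\|_F\le n^{-0.2}$, and the latter otherwise. In both cases
$$\|\Delta_J\|_F^2\le(\tfrac12+o(1))\|\Delta\|_F^2.$$

At early times $c_r\le3.3/s_r$, so the last norm in (11) is at most $(1+1.7h/s_r)\|\Delta_r\|_F$. At late times $c_r\le3b^2$, and all late steps together contribute a factor $\exp(O(gb^2))=O(1)\le\ln L$. Hence
$$\|\Delta_t\|_F\le C\omega_t(s_0/\bar s_t)^{7/4}\|\Delta_0\|_F.\tag{13}$$

**Step 3: Operator norms.** We have $|\psi(x)-\psi(x')|\le3\max(x^2,x'^2)|x-x'|$. Two applications of Cauchy–Schwarz, together with (10), give
$$|u^*(\psi(Z_t)-\psi(Z_t'))v|\le Cn^{-3/4}\min(\|u\|_4\|v\|_2,\|u\|_2\|v\|_4)\,\|\Delta_t\|_F.\tag{14}$$

It suffices to bound each half of the columns separately. For $v$ supported on one half, flip those columns, and one more if needed to make the determinant $1$. This negates $u^*\psi(Z_t)v$, so Lemma B.2 applies.

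Let $u,v$ be unit vectors and $q=1,2,4,\dots\le2n$. Let $u^q$ keep the coordinates whose ranks in decreasing magnitude lie in $[q,2q)$, and let $u^{<q}$ keep those of rank below $q$. For any matrix $M$,
$$u^*Mv=\sum_q\big((u^q)^*Mv^{<2q}+(u^{<q})^*Mv^q\big).$$
Each term involves two vectors in the unit ball with at most $2q$ nonzero entries. One of them has $\ell^4$-norm at most $q^{-1/4}$.

For fixed supports, these constraints define two symmetric convex bodies. Replacing each by a $1/4$-net in its own norm loses at most a factor $2$. Over all supports there are at most $\exp(Cq\ln(4n/q))$ pairs of net points.

Apply Lemma B.2 using (12) and (14), and take a union bound. Outside probability $O(n^{-2})$,
$$\|\psi(Z_t)\|\le C\sum_q q^{-1/4}n^{-3/4}\Big(\sqrt{\frac{q\ln(4n/q)+L}{n}}+n^{-0.4}\Big)\le\frac Cn.$$
The function $u^*R(W_t)v$ is $(C/n)$-Lipschitz in $W_t$. Lemma B.2, (12), and nets of the whole spheres likewise give $\|R(W_t)\|\le C/n$. This fixes $C_1$.

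**Step 4: The interaction.** Restrict $\mathcal G_t$ further by the first inequality of (5) at time $t$. This preserves sign invariance. Drop the time index, and let $\phi_a^*$ be row $a$ of $\Phi$. Then
$$N(a,j)=\sum_{a'\ne a}\langle\phi_a,\phi_{a'}\rangle\Lambda_{a'a'}\psi(Z(a',j))+\phi_a^*R(w_j)-w_j^*E\,W^*\phi_a.$$
Between two trajectories, each term changes by at most $CC_1\|\Delta_t\|_F/n$:

- For the first term, use (14) and incoherence.
- For the second, use the Lipschitz bound on $R$.
- In the third, changing either outer vector costs at most $(\|E\|+\|E'\|)\|\Delta_t\|_F$. The change of $E$ is bounded by (14) and the bound on $R$, since (10) implies $\|W^*\phi_a\|_4\le Cn^{-1/4}$.

Flipping column $j$ and one other column negates $N(a,j)$. Apply Lemma B.2 using (13), with radius a large multiple of $\zeta$. For a suitable $C_2$, this gives $|N(a,j)|\le\nu_t$ outside probability $n^{-5}$. A union bound over the entries finishes the proof. ∎

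### A.3 Proof of Theorem 3.2

Work on the event of Claim A.1. Every entry has $\xi\le(1+o(1))\zeta$ and $\kappa\le1$. For $t\le(1-\varepsilon)T$, (6) gives
$$\|Z_t\|_\infty^2\le(1+o(1))\zeta^2/\varepsilon\le5L/(\varepsilon n)<b^2.$$
Clipping has therefore not occurred, and the bound holds for MSP itself. The overlaps with the atoms form one block of $Z_t$. Their squares sum to $n$, which gives the other inequality of the theorem. The failure tolerance was arbitrary. ∎

### A.4 Proof of Theorems 3.3 and 3.4

We now write $\tilde W_t$ for the clipped iteration and $W_t$ for MSP.

**Reaching the clipping level.** Put $Q=C_4+C_3+1$ and
$$S_\star=\{(i,j):W_0(i,j)^{-2}\le s_0+Qg\}\subset S.$$
Membership requires $nW_0(i,j)^2\ge4L-\ln L-O(1)$, so $\mathbb E|S_\star|=O(1)$ by Lemma B.4. Choose $m$ so that $|S_\star|\le m$ within the failure tolerance. By (7) and (8), all entries of $\tilde Z_t$ outside $S_\star$ have magnitude at most $\gamma$ through time $t_{\max}$.

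Let $t_\star$ be the first time an entry exceeds $b$ in magnitude. By (9), it is not early. By (8) with $Q=K_0$ and the minus sign, it exists and satisfies $s_{t_\star}\ge-(K_0+C_3)g$. So $t_\star$ is late, at least $g/h$ steps remain before $t_{\max}$, and $W_{t_\star}=\tilde W_{t_\star}$.

For $t\ge t_\star$, define
$$z_t=\max_{S_\star}|W_t|,\qquad y_t=\max\big(\gamma,\max_{S_\star^c}|Z_t|\big),\qquad d_t=\|W_t-\tilde W_t\|_F.$$
Constants $c,C>0$ may now depend on $m$ and $\rho$, but not on $K$. Suppose that $t<t_{\max}$, $b\le z_t<\rho$, $y_t\le n^{-1/3}$ and $d_t\le L$. We claim that
$$\begin{aligned}d_{t+1}&\le\big(1+Cy_t^2(1+d_t)\big)d_t+Cz_t^3,\\ y_{t+1}&\le y_t+Cz_t^3y_t+Cy_t^2(y_t+d_t),\\ z_{t+1}&\ge z_t+cz_t^3-Cz_t^3y_t-Cy_t^2(y_t+d_t).\end{aligned}\tag{15}$$
We suppress $t$ while proving these inequalities.

**The bulk.** Write the MSP step as $\mathcal P[W+hX+hF]$, where $X$ is $W^{\circ3}$ restricted to $S_\star$. Split the clipped force likewise as $\tilde X+\tilde F$. Then
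$$\|\tilde X\|_F\le\sqrt m\,b^3,\qquad\|\tilde F\|\le\gamma^2,\qquad\|F-\tilde F\|_F\le Cy^2d.$$
In particular, $\|F\|\le Cy^2(1+d)$, so $\|F\|^2\le y^3$.

Let $V=\Phi(F-WF^*W)$, and define $\tilde V$ in the same way. We have
$$\tilde V=\Lambda\psi(\tilde Z)-\Phi\tilde X+N+\tilde Z\tilde X^*\tilde W.$$
The upper block of $\Phi\tilde X$ cancels the entries of $\psi(\tilde Z)$ on $S_\star$. Its lower block has entries at most $\gamma b^3$, by incoherence and (I3). The last term has entries at most $mb^3L^4/n$, and $\nu_t=o(\gamma^3)$. Thus $\|\tilde V\|_\infty\le C\gamma^3$, and
$$\|V\|_\infty\le Cy^2(y+d).\tag{16}$$

**The large entries.** List $S_\star$ as $(i_k,j_k)$, with $x_k=W(i_k,j_k)$. Then
$$XW^*=\sum_kx_k^3\,e_{i_k}w_{j_k}^*.$$
Vectors from different pairs $(e_{i_k},w_{j_k})$ have inner product at most $y$ in magnitude. Within each pair, the Gram matrix has eigenvalues at least $1-\rho$. We can therefore move these vectors by $O(y)$ to obtain unit pairs $(e_k^\circ,w_k^\circ)$ that span mutually orthogonal planes and satisfy $\langle e_k^\circ,w_k^\circ\rangle=x_k$.

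Put $M=h\sum_kx_k^3e_k^\circ(w_k^\circ)^*$, so that $\|hXW^*-M\|\le Cz^3y$. On plane $k$, the matrix $I+M$ has determinant $1+hx_k^4$ and norm at most $1+h$. Its singular values are thus at least $1/(1+h)$.

We may now apply Lemma B.1 three times: to remove $X$, to remove $\tilde X$, and to compare $W+hF$ with $\tilde W+h\tilde F$. This proves the first line of (15).

A $2\times2$ computation shows that $\mathcal P[I+M]$ rotates $w_k^\circ$ toward $\mathrm{sign}(x_k)e_k^\circ$ by the angle
$$\alpha_k=\arctan\frac{h|x_k|^3\sqrt{1-x_k^2}}{2+hx_k^4}<\arccos|x_k|.$$
This increases $|x_k|$ by at least $c|x_k|^3$. Moreover, in operator norm,
$$\mathcal P[W+hX+hF]=\mathcal P[I+M]\,W+\tfrac h2(F-WF^*W)+O(z^3y+y^3).\tag{17}$$
When $z$ is below a small constant, (17) follows from the power series in Lemma B.1, whose mixed terms are $O(z^3\|F\|)$. Otherwise it follows from the Lipschitz bound in that lemma, since $\|F\|\le y$.

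Consider an entry $(a,j)\notin S_\star$ and any one of the planes. At least one of $\phi_a,w_j$ has projection $O(y)$ onto that plane. For lower rows this uses $\|U\|_\infty\le\gamma$. So $\mathcal P[I+M]$ changes this entry by $O(z^3y)$. On $S_\star$, it produces the increase just computed, up to $O(z^3y)$. Together with (16) and (17), this proves the other two lines of (15).

**Closing the induction.** Fix $c,C$ from (15), and put $A=\exp(2C/c+1)$. For large $K$, we show that
$$z_{r+1}\ge z_r+\tfrac c2z_r^3,\qquad y_r\le A\gamma,\qquad d_r\le Az_r\tag{18}$$
until $z$ reaches $\rho$. Initially $y=\gamma$, $d=0$ and $z>b$.

Suppose that (18) holds for $t_\star\le r<t$. Telescoping $z_r$, $z_r^{-1}$ and $z_r^{-2}$ gives
$$\sum_rz_r^3\le\frac{2z_t}c,\qquad\sum_rz_r\le\frac{C'}{K\gamma},\qquad t-t_\star\le\frac{C'g}{K^2},$$
with $C'$ independent of $K$. So $t<t_{\max}$ when $K$ is large. Both $\sum_ry_r^2(1+d_r)$ and $\sum_ry_r(y_r+d_r)$ can be made arbitrarily small by increasing $K$.

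The first two lines of (15) then give $d_t\le(4C/c)z_t\le Az_t$ and $y_t\le A\gamma$. If $z_t<\rho$, the errors in the third line total at most
$$C\big(A\gamma+(1+A)A^2/K^2\big)z_t^3\le\tfrac c2z_t^3.$$
This closes the induction.

Thus the upper block first reaches $\rho$ at a late time, that is, within $C_4g/h$ of $T$. Up to and including that time, the lower block is bounded by $A\gamma$. The failure tolerance was arbitrary. Returning to the original coordinates gives Theorem 3.3 when $\lambda<1$, and Theorem 3.4 when $\lambda>1$. ∎

## B Related Lemmas and Inequalities

**Lemma B.1 (Polar Factor)** *For invertible square matrices, in the Frobenius or operator norm,*
$$\|\mathcal P[M]-\mathcal P[M']\|\le\frac{2\|M-M'\|}{\sigma_{\min}(M)+\sigma_{\min}(M')}.$$
*For $\|M\|\le1/10$, the matrix $\mathcal P[I+M]$ is an absolutely convergent power series in $M,M^*$ that begins with $I+\frac12(M-M^*)$.*

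**Proof** The inequality is due to Li (1995). For the series, expand $(I+M)(I+M+M^*+M^*M)^{-1/2}$. ∎

**Lemma B.2 (Odd Functions on a Symmetric Set)** *Let $\Sigma$ be a diagonal sign matrix of determinant $1$, and let $\mathcal G=\mathcal G\Sigma\subset\mathsf O(n)$. Suppose that, on $\mathcal G$,*
$$f(W\Sigma)=-f(W),\qquad|f(W)-f(W')|\le a\,(\|W-W'\|_F+\delta).$$
*Then, for Haar $W$ and every radius $r>0$,*
$$\mathbb P\big(W\in\mathcal G,\ |f(W)|>a(r+\delta)\big)\le2e^{-(n-2)r^2/24}.$$

**Proof** On either component of $\mathsf O(n)$, a $1$-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-(n-2)r^2/24}$ (Meckes, 2019, Theorem 5.17).

Within a component, the subsets of $\mathcal G$ where $f>a(r+\delta)$ and where $f<-a(r+\delta)$ have equal measure. They are at distance at least $2r$. The distance to the first set therefore deviates from its mean by at least $r$ on one of them. ∎

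**Lemma B.3 (Sums of Fourth Powers)** *Let $\xi_1,\dots,\xi_k$ be independent and centered, with $\mathbb E\exp(|\xi_j/a|^{1/2})\le2$. For $q\ge1$ and a universal $C$,*
$$\mathbb P\Big(\big|\textstyle\sum_j\xi_j\big|>Ca(\sqrt{kq}+q^2)\Big)\le2e^{-q}.$$

**Proof** See Theorem 3.1 of Kuchibhotla & Chakrabortty (2022). ∎

**Lemma B.4 (Entries of a Haar Matrix)** *For Haar $W\in\mathsf O(n)$:*

1. *The variable $n\|W\|_\infty^2-4L+\ln L$ is bounded in probability.*
2. *For $L\le x\le5L$, we have $\mathbb P(nW_{ij}^2\ge x)\le Cx^{-1/2}e^{-x/2}$.*
3. *Conditions (I2) and (I3) hold with probability tending to one.*

**Proof** Part 1 follows from the extreme-value limit in Jiang (2005, Theorem 1). Part 2 follows by integrating the density of $W_{ij}$, which is proportional to $(1-w^2)^{(n-3)/2}$. It gives $\mathbb E|S|=o(n^{0.1})$.

Two given entries in one row or column have squares summing to at least $7.6L/n$ with probability $(1-7.6L/n)^{(n-2)/2}=O(n^{-3.8})$. There are at most $n^3$ such pairs, which proves (I3).

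Finally, each row and column of $W$ and $UW$ is a normalized Gaussian vector. Apply the fourth-moment Chebyshev inequality to the sums of the squares and eighth powers of its Gaussian coordinates. Each vector then violates (I2) with probability $O(n^{-2})$, and a union bound completes the proof. ∎
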